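# Collapse of Dimensional Correlations in Monte Carlo Distillation of Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete diffusion models can be accelerated by distilling a many-step product denoiser into a mixture of products. The Di4C method does this with a consistency loss, and its guarantee concerns the exact value of that loss. In training, however, the mixture is replaced by an average of $L$ random components. In this paper, we ask what the resulting objective learns given unlimited capacity and data. (i) We characterize the targets for which its global minimizer is *exactly* a product distribution: correlations weaker than order $1/L$ are erased. (ii) We show that distilling $N$ teacher steps has a sharp threshold in $N/L$, above which the student learns no correlation at any time or state. The student–teacher distance is $O(N/L)$, and this rate is attained. At the hyperparameters of the Di4C language experiments, duplicated fair bits are distilled into independent bits. Stratifying the latent draws removes the threshold.

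## 1 Introduction

Discrete diffusion models (Austin et al., 2021; Campbell et al., 2022) usually update coordinates independently within a step, so correlations arise only by composing many steps. Hayakawa et al. (2025) proposed Di4C to transfer these correlations to a student that mixes product distributions over a latent variable $\lambda$. At each time, the student imitates one teacher step followed by its own prediction from the earlier time. They proved that $N$ teacher steps incur an error $O(1/N)$ and that the exact losses control the student–teacher distance. This suggests taking $N$ large.

However, the likelihood of the mixture is intractable, and training uses the logarithm of an average over $L$ draws of $\lambda$. The bias of such an estimate is typically $O(1/L)$. A single teacher step, on the other hand, adds a correlation of only $O(1/N)$. Can these small increments accumulate in the presence of the bias?

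In this paper, we show that on a fine grid they do not accumulate at all. Each increment is erased exactly, so every step starts again from a product distribution. Our contributions are as follows.

**Collapse criterion:** We give a necessary and sufficient condition for the $L$-sample loss to be minimized by a single product distribution (Theorem 1).

**Threshold and rate:** We identify the critical value of $N/L$ (Theorem 2) and prove a tight $O(N/L)$ error bound (Theorem 3). Hence the best worst-case order of $N$ is $\sqrt L$. For masked diffusion with an exact teacher, we also determine how the threshold depends on the dimension (Theorem 4).

**Remedy and example:** Stratified draws recover the teacher exactly, with an $L$ that does not depend on $N$ (Proposition 1). With independent draws, collapse already occurs at published hyperparameters (Proposition 2).

Section 2 defines the student. Section 3 treats one target, and Section 4 treats the whole distillation. Section 5 gives the example, and Sections 6 and 7 discuss related work and limitations. All proofs are in Appendix A.

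## 2 Preliminaries

### 2.1 Diffusion and teacher

Let $q_0$ be a data distribution on $\mathcal S^D$ with $\mathcal S$ finite, and let $q_{s|t}$ denote the conditional laws of a coordinatewise forward process on $[0,T]$. Superscripts denote marginals. A *box* is a product of subsets of $\mathcal S$.

**Assumption A.** One of the following holds.

1. Each coordinate has rate matrix $\beta(t)G$, where $G$ is irreducible and $\beta$ is positive and $C^1$. This covers uniform and discretized Gaussian diffusion.
2. Each coordinate is masked by time $t$ with probability $t$, $T=1$, and $q_0$ has full support.

Fix $\delta\in(0,T)$ and let $t_n=\delta+n\Delta$ with $\Delta=(T-\delta)/N$. The teacher is the product model with correct marginals:
$$\mu_t(x|y)=\prod_d q^d_{0|t}(x^d|y),\qquad K_n(z|y)=\prod_d q^d_{t_{n-1}|t_n}(z^d|y).$$
Writing $(p\circ K)(\cdot|y)=\sum_zp(\cdot|z)K(z|y)$, the object to be distilled is $p^\psi_n=\mu_\delta\circ K_1\circ\cdots\circ K_n$.

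### 2.2 The Monte Carlo student

A *mixing law* $\pi$ is a probability measure on the set of product distributions, and its mixture is $p_\pi=\mathbb E_{\nu\sim\pi}\,\nu$. Every mixing law can be realized with $\lambda\sim\mathrm{Unif}[0,1]$. For a target $q$ and $L\ge2$, the Monte Carlo cross entropy of Hayakawa et al. (2025, Appendix A.2) has expectation
$$\ell_L(\pi;q)=\mathbb E\Big[-\sum_xq(x)\log\hat p(x)\Big],\qquad \hat p=\frac1L\sum_{i=1}^L\nu_i,\quad \nu_i\overset{\rm iid}\sim\pi.\tag1$$
Their control variate adds and subtracts terms of equal mean, so it leaves (1) unchanged.

At time $\delta$, their distillation loss makes every component equal to the teacher, so $p_0=\mu_\delta$. At later times, gradients are stopped on the target. An unrestricted student that is optimal for its own targets therefore satisfies, for each $n\ge1$ and each state $y$,
$$\tau_n=p_{n-1}\circ K_n,\qquad p_n(\cdot|y)=p_{\pi_{n,y}},$$
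$$\pi_{n,y}\in\arg\min_\pi\Big\{\ell_L(\pi;\tau_n(\cdot|y))+w\sum_d\ell_L(\pi^d;\mu^d_{t_n}(\cdot|y))\Big\}.\tag2$$
Here $\pi^d$ is the law of $\nu^d$, and $w\ge0$ weights their auxiliary marginal loss, also estimated from $L$ draws. Their theory has $w=0$, and their main language experiments have $w=1$. Our results hold for every choice of minimizers.

We say that *total collapse* occurs if every $\pi_{n,y}$ is a point mass, that is, if the student ignores $\lambda$ everywhere.

## 3 The Monte Carlo loss erases weak correlations

Consider the pair $q_\rho(x)=(1+\rho x^1x^2)/4$ on $\{\pm1\}^2$ with small $\rho\ge0$. Heuristically, a mixture with correlation $c\ge0$ pays about $(\rho-c)^2/2$ in KL divergence and $c/L$ in Monte Carlo bias. The bias acts like an $\ell_1$ penalty, which suggests the solution $c=(\rho-1/L)_+$. The following theorem gives the exact statement for any target.

Let
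$$g(z)=\log\Big(1+\frac{z-1}L\Big),\qquad \mathcal F(\mu)=\Big\{f=\prod_df_d(x^d):\ f_d\ge0,\ \mathbb E_\mu f_d=1\Big\},$$
where the functions are defined on the support of the product distribution $\mu$.

**Theorem 1 (Collapse criterion).** *Let $q$ be a distribution on $\mathcal S^D$ and $\mu=\prod_dq^d$. The loss $\ell_L(\cdot\,;q)$ is convex and attains its minimum. The mixtures of all minimizers agree on the support of $q$. If*
$$\mathbb E_q\,g(f)\le0\quad\text{for all }f\in\mathcal F(\mu),\tag3$$
*then the point mass $\delta_\mu$ is the unique minimizer. Otherwise, no minimizer has a product distribution as its mixture. Moreover:*

*(a) Condition (3) holds if $\mathbb E_qf^{1-1/(2L)}\le1$ for all $f\in\mathcal F(\mu)$.*

*(b) Condition (3) implies $\mathrm{Var}_q\big(\sum_du_d\big)\le\frac L{L-1}\sum_d\mathrm{Var}_q(u_d)$ for all functions $u_d(x^d)$.*

The proof also covers the objective $\ell_L(\pi;q)+w\sum_d\ell_L(\pi^d;m^d)$, where $m^d$ has the same support as $q^d$. The same dichotomy then holds with $\mu^d=(q^d+wm^d)/(1+w)$ and the condition
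$$J(f):=\mathbb E_q\,g(f)+w\sum_d\mathbb E_{m^d}\,g(f_d)\le0\quad\text{for all }f\in\mathcal F(\mu).\tag4$$

For the pair, the two-function hypercontractive inequality (Bonami, 1970; O'Donnell, 2014, Section 10.1) states that
$$\mathbb E_{q_\rho}[u(x^1)v(x^2)]\le\|u\|_{1+r}\|v\|_{1+r}\qquad(0\le\rho\le r\le1).\tag5$$
Thus, any number of independent copies of $q_\rho$ collapses when $\rho\le1/(2L-1)$. By (b), it does not collapse when $\rho>1/(L-1)$.

## 4 Theoretical analysis of the distillation

In Sections 4.1, 4.2 and 4.4, constants may depend on the data, the forward process, $\delta$ and $w$, but not on $N$ or $L$.

### 4.1 Fine grids force a product student

Let $R_t(z,y)$ be the rate of the reverse process from $y$ to $z$. For $f\in\mathcal F(\mu_t(\cdot|y))$, let $f^\sharp=f-1-\sum_d(f_d-1)$ be its interaction part, and define
$$A_{t,y}(f)=\sum_{z\ne y}R_t(z,y)\,\mathbb E_{\mu_t(\cdot|z)}f^\sharp,\qquad W_{t,y}(f)=\mathrm{Var}f+w\sum_d\mathrm{Var}f_d,$$
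with variances under $\mu_t(\cdot|y)$. The first quantity is the rate at which the teacher creates correlation in direction $f$. The second is the Monte Carlo cost of that direction. Set
$$\kappa_w=2(T-\delta)\sup_{t\in[\delta,T],\ y,\ f\ne1}\frac{A_{t,y}(f)}{W_{t,y}(f)},$$
where the supremum is replaced by $0$ if no ratio is positive.

**Theorem 2 (Sharp threshold in $N/L$).** *Under Assumption A, $\kappa_w$ is finite, and the following hold.*

*(a) There is a constant $C$ such that total collapse occurs for all $L\ge2$ and $N\ge CL$.*

*(b) If $\kappa>\kappa_w$, total collapse occurs whenever $N\ge\kappa L$ and $L$ is sufficiently large.*

*(c) If $\kappa<\kappa_w$, some $p_n(\cdot|y)$ is not a product whenever $N\le\kappa L$ and $N$ is sufficiently large.*

*Under total collapse, $p_n=\mu_{t_n}+O(1/N)$ uniformly in $n$ and $y$.*

Hence, for fixed $L$ and $N\to\infty$, distillation returns the teacher's *one-step* denoiser. Sharing latent draws between target and student does not help, because a target built from a collapsed student does not depend on the draws.

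This is compatible with Theorem 2 of Hayakawa et al. (2025), which bounds the error by a sum of square roots of the exact losses. Under total collapse, each exact consistency loss is $O(1/N^2)$, while that sum can remain of order one.

### 4.2 The bias accumulates linearly

Let $p_\infty=\mu_\delta\circ q_{\delta|T}$ be the limit of $p_N^\psi$ as $N\to\infty$.

**Theorem 3 (Tight error rate).** *Under Assumption A with $w=0$, for every $y$,*
$$d_{\rm TV}\big(p_N(\cdot|y),p_N^\psi(\cdot|y)\big)\le\frac{CN}L,\qquad d_{\rm TV}\big(p_N(\cdot|y),p_\infty(\cdot|y)\big)\le C\Big(\frac1N+\frac NL\Big).$$
*Moreover, consider masked diffusion with data $q_\rho$, $0<\rho<1$. At the fully masked state, the correlations $c_N$ of $p_N$ and $c_N^\psi$ of $p_N^\psi$ satisfy*
$$0\le c_N\le c_N^\psi\Big(1-\frac{(1-\rho)^2N}{32L}\Big)_+.\tag6$$
*At this state, $d_{\rm TV}(p_N,p_\infty)=\Theta\big(1/N+\min\{1,N/L\}\big)$.*

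Inserting the $O(1/L)$ bias of the loss into the square-root bound would give only $O(N/\sqrt L)$. In the example, the smallest achievable error is $\Theta(L^{-1/2})$, attained at $N\asymp\sqrt L$. The factor in (6) does not depend on $\delta$, so even correlations learned near time zero are eventually forgotten.

### 4.3 An exact teacher does not prevent collapse

To isolate the role of the dimension, we now give the student the true reverse kernel.

**Theorem 4 (Dependence on the dimension).** *Consider masked diffusion with $K_n$ replaced by $q_{t_{n-1}|t_n}$, on the states of positive probability.*

*(a) For every $\mathcal S$, $q_0$ and $w\ge0$, total collapse occurs if $\Delta\le\delta/(2D^2L^2)$.*

*(b) Let $w=0$, $L\ge4$ and $D\ge16\log^2L$. There is a binary $q_0$ for which total collapse fails whenever $\Delta>256\,\delta\log L/(D^2L^2)$.*

*(c) Suppose that, for all states $y$, distinct masked coordinates $d,e$ and symbols $a$,*
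$$q_0^e(a|y)\ge b>0,\qquad d_{\rm TV}\big(q_0^e(\cdot|y,x^d=a),\,q_0^e(\cdot|y)\big)\le I_{de},$$
*where $I$ is a symmetric nonnegative matrix with row sums at most $\Gamma$. Then, for every $w\ge0$, total collapse occurs if $\Delta\le c\,\delta/L$, where $c>0$ depends only on $b$ and $\Gamma$.*

Parts (a) and (b) determine the worst-case critical step size up to a factor $O(\log L)$. Global correlations can survive on fine grids. For data with bounded total influence, however, a number of steps linear in $L$ forces collapse in every dimension.

### 4.4 Stratified draws recover the teacher

Suppose the $i$-th draw of $\lambda$ is instead uniform on $[(i-1)/L,i/L)$. The network and the cost of training are unchanged.

**Proposition 1.** *With stratified draws and $w=0$, the following hold.*

*(a) For any $L\ge2$, if two coordinates are dependent under the target, no minimizer has a product distribution as its mixture.*

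*(b) Under Assumption A, there is an $L_0$ such that $p_n=p_n^\psi$ for all $L\ge L_0$, all $N$ and all $n\le N$.*

## 5 An example at published hyperparameters

The main language experiments of Hayakawa et al. (2025) use masked diffusion with $\Delta=1/1024$, $L=16$ and $w=1$. The consistency loss applies for $t>0.02$, which corresponds to $\delta=20/1024$ on their grid.

**Proposition 2.** *Take these parameters, and let the data consist of any number of independent pairs with law $q_\rho$, $0\le\rho\le1$. Then total collapse occurs, and $p_n=\mu_{t_n}$ for every $n$.*

For $\rho=1$, the teacher is defined pair by pair, which also specifies it on states that are impossible under the data. In that case, the teacher composition gives each pair a correlation above $0.998$, by (13) below. The one-step student outputs independent fair bits.

## 6 Related work

**Correlations in few-step discrete diffusion.** The closest work is Hayakawa et al. (2025), from which we take the model, the losses and the $O(1/N)$ discretization estimate. They study the effect of $L$ empirically. Ahmed et al. (2026) sum a finite mixture exactly and bound its capacity by the number of components. Hoogeboom et al. (2026) and Yoo et al. (2026) give other approaches to the factorization error. Our obstruction differs from capacity bounds: it occurs for two bits, where two components suffice and the student has infinitely many.

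**Multi-sample objectives.** Loss (1) is the importance-weighted bound of Burda et al. (2016) with the prior as proposal, and it is the data term of PAC$^m$-Bayes (Morningstar et al., 2022). Raiko et al. (2015) observed degeneracy for $L=1$, and McLatchie et al. (2025) discuss degeneracy of the optimal mixing law for exact losses. The variance expansion of the bias used in Lemma 1 is standard (e.g., Domke and Sheldon, 2018). We are not aware of an earlier finite-$L$ collapse criterion, or of an analysis of its effect on consistency training.

**Tools.** Condition (3) is a finite-$L$ counterpart of the gradient condition for mixture likelihoods (Lindsay, 1983). The conditions in Theorem 1(a) and (b) are forms of entropic and spectral independence, respectively (Anari et al., 2022; 2020). Wu et al. (2019) relate hypercontractivity to a similar threshold in the information bottleneck. Proposition 1(b) decomposes a distribution along edges of a box, as in Montúfar (2013).

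## 7 Conclusion

We showed that the Monte Carlo consistency loss erases weak correlations, and that this produces a sharp threshold in the ratio of teacher steps to latent draws. Beyond $N\asymp\sqrt L$, refining the grid can make the student worse. Stratification avoids this at no extra cost per update.

Our analysis concerns population minimizers. We ran no experiments and do not claim that published networks collapsed, since strong global correlations can survive. We also omit the optional datapoint loss of Di4C, which presents order-one correlations directly. The constants in Theorems 2 and 3 and Proposition 1(b) may be exponential in $D$. Describing the limiting student for $0<N/L<\kappa_w$ remains open.

## A Proofs

We write $H(q,p)$ for cross entropy, $H(q)$ for entropy, and $\varphi(z)=(z-1)/L-g(z)\ge0$.

### A.1 Proof of Theorem 1 and criterion (4)

Let $F(\pi)=\ell_L(\pi;q)+w\sum_d\ell_L(\pi^d;m^d)$. It is lower semicontinuous on the weakly compact set of mixing laws, so it has a minimizer. Among point masses, $F(\delta_\nu)=(1+w)\sum_dH(\mu^d,\nu^d)$ is uniquely minimized at $\nu=\mu$, where it is finite.

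**Convexity.** For $z\in[0,1]$, Frullani's formula gives $-\log z=\int_0^\infty(e^{-sz}-e^{-s})\,ds/s$, with a nonnegative integrand. By Tonelli's theorem and independence,
$$\ell_L(\pi;q)=\sum_xq(x)\int_0^\infty\Big[\big(\mathbb E_{\nu\sim\pi}e^{-s\nu(x)/L}\big)^L-e^{-s}\Big]\frac{ds}s.$$
The inner expectation is linear in $\pi$, and $u\mapsto u^L$ is strictly convex. The marginal terms have the same form. Hence $F$ is convex, and all minimizers give $\nu(x)$ the same Laplace transform, and so the same law, whenever $q(x)>0$. If $w>0$, this also holds for $\nu^d(a)$ whenever $m^d(a)>0$.

In particular, if $\delta_\mu$ and $\pi$ both minimize $F$, then $F(\delta_\nu)=F(\delta_\mu)$ for $\pi$-almost every $\nu$, so $\pi=\delta_\mu$. If a minimizer $\pi$ has a product mixture, Jensen's inequality gives $F(\delta_\mu)\le F(\delta_{p_\pi})\le F(\pi)$, so $\delta_\mu$ is a minimizer. It remains to decide when this happens.

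**First-order condition.** If $F(\pi)<\infty$, then $F((1-\epsilon)\delta_\mu+\epsilon\pi)$ is a convex polynomial in $\epsilon\in[0,1]$, as one sees by conditioning on the number of draws from $\pi$. Its derivative at zero is $-L\,\mathbb E_{\nu\sim\pi}J(\nu/\mu)$. Moving mass of $\nu^d$ from outside the support of $\mu^d$ into it cannot decrease $J$. Thus (4) makes the derivative nonnegative, and $\delta_\mu$ is optimal.

Conversely, if $\delta_\mu$ is optimal, take $\pi=\delta_{f\mu}$ with strictly positive $f\in\mathcal F(\mu)$. This gives $J(f)\le0$, and continuity gives (4).

**Part (a).** With $\theta=1-1/(2L)$, it suffices to prove
$$g(z)\le\frac{z^\theta-1}{L-1/2},\qquad z\ge0.\tag7$$
The derivative of the right side minus the left side has the sign of $L-1+z-Lz^{1/(2L)}$. This convex function is positive at $0$ and vanishes at $1$ with slope $1/2$. The difference is therefore minimized at $0$ or $1$. It vanishes at $1$. At $0$ it equals $\int_{L-1}^Ldu/u-1/(L-1/2)$, which is nonnegative by Jensen's inequality.

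**Part (b).** Center the $u_d$, let $V=\mathrm{Var}_q(\sum_du_d)$, and take $f_d=1+su_d$. Then
$$\mathbb E_q\,g(f)=\frac{s^2}{2L}\Big(V-\sum_d\mathrm{Var}_q(u_d)-\frac VL\Big)+O(s^3),$$
and the claim follows as $s\to0$. ∎

### A.2 Properties of the diffusion

Assumption A gives the following facts on $[\delta,T]$.

First, the support of $\mu_t(\cdot|y)$ is a box $B_y$ that does not depend on $t$. On it, $\mu_t(\cdot|y)$ is bounded below and Lipschitz in $t$. Also, $B_z\subset B_y$ whenever $K_n(z|y)>0$.

Second, $R_t$ is continuous, and both $K_n(z|y)$ and $q_{t_{n-1}|t_n}(z|y)$ equal
$$\mathbf 1_{z=y}+\Delta R_{t_n}(z,y)+O(\Delta^2).\tag8$$

Third, $K_n(y|y)\ge e^{-C\Delta}$. Considering the path that never moves, we obtain an $\eta>0$, independent of $N$ and $n$, such that
$$p_n^\psi(x|y)\ge\eta\qquad(x\in B_y).\tag9$$

In the masked case these facts are immediate: $\mu_t$ does not depend on $t$, and each mask is removed with probability $\Delta/t_n$. In the irreducible case, $q_{t|0}$ is strictly positive for $t\ge\delta$, so $B_y=\prod_d\operatorname{supp}q_0^d$. The kernel $q_{s|t}(z|y)=q_s(z)q_{t|s}(y|z)/q_t(y)$ has two bounded derivatives in $s$ and a diagonal bounded below. Its first-order term changes at most one coordinate, so the product of its marginals has the same first-order expansion.

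### A.3 Proof of Theorem 2

Define product distributions $M_n(\cdot|y)$ by
$$M_0=\mu_\delta,\qquad \tau_n=M_{n-1}\circ K_n,\qquad M_n^d=\frac{\tau_n^d+w\mu_{t_n}^d}{1+w}.$$
By induction, total collapse occurs if and only if (4) holds for every $(n,y)$ with these targets, and then $p_n=M_n$. At the first $n$ where (4) fails, some $p_n(\cdot|y)$ is not a product.

The tower property gives $\mu_{t_n}^d=\mu_{t_{n-1}}^d\circ q_{t_{n-1}|t_n}$. By (8), the maximal error $|M_n^d-\mu_{t_n}^d|$ grows by at most $O(\Delta^2)$ per step. Hence $M_n=\mu_{t_n}+O(\Delta)$, which proves the last assertion. With $t=t_n$, we also obtain
$$\tau_n(\cdot|y)=M_{n-1}(\cdot|y)+\Delta\sum_zR_t(z,y)\mu_t(\cdot|z)+O(\Delta^2).$$

Take $N$ large enough that $M_n(\cdot|y)$ and $\tau_n(\cdot|y)$ are uniformly bounded below on $B_y$. Let $f\in\mathcal F(M_n(\cdot|y))$ and $s=\max_d\|f_d-1\|_\infty$, which is bounded. The renormalization $\tilde f_d=f_d/\mathbb E_{\mu_t(\cdot|y)}f_d$ is a bijection onto $\mathcal F(\mu_t(\cdot|y))$, and $\tilde f_d-f_d=O(\Delta s)$.

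We have
$$f^\sharp=\sum_{|U|\ge2}\prod_{d\in U}(f_d-1)=O(s^2).$$
Since $\mathrm{Var}\tilde f=\prod_d(1+\mathrm{Var}\tilde f_d)-1$, we also have $W_{t,y}(\tilde f)\asymp s^2$. In particular, $\kappa_w<\infty$.

Under the product $M_{n-1}(\cdot|y)$, each $f_d-1$ has mean $O(\Delta s)$, so $f^\sharp$ has mean $O(\Delta^2s^2)$. Under $\mu_t(\cdot|y)$, $\tilde f^\sharp$ has mean zero. Therefore
$$\mathbb E_{\tau_n}f^\sharp=\Delta A_{t,y}(\tilde f)+O(\Delta^2s^2).$$
By the definition of $M_n$, the terms of $J$ that are linear in $f_d-1$ cancel, leaving
$$LJ(f)=\mathbb E_{\tau_n}f^\sharp-L\Big(\mathbb E_{\tau_n}\varphi(f)+w\sum_d\mathbb E_{\mu_t}\varphi(f_d)\Big).$$

For bounded $z$, we have $\varphi(z)\ge c(z-1)^2/L^2$. Hence $LJ(f)\le(C\Delta-c/L)s^2$, which proves (a).

For bounded $z$, we also have $\varphi(z)=(1+O(1/L))(z-1)^2/(2L^2)$. Hence
$$LJ(f)=\Delta A_{t,y}(\tilde f)-\frac{W_{t,y}(\tilde f)}{2L}+O\big((N^{-2}+L^{-2})s^2\big).\tag{10}$$
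In case (b), the first two terms sum to at most $-(1-\kappa_w/\kappa)W_{t,y}(\tilde f)/(2L)$, while the remainder is $O(s^2/L^2)$. So (4) holds for large $L$.

In case (c), we may assume $\kappa>0$. Choose $\kappa'\in(\kappa,\kappa_w)$ and $(t,y,\tilde f)$ with $2(T-\delta)A>\kappa'W$. For large $N$, this strict inequality persists at the nearest interior grid point after renormalizing $\tilde f$. Then (10) is at least $(\kappa'-\kappa)W/(2N)-O(N^{-2})>0$, so (4) fails. ∎

### A.4 Proof of the upper bounds in Theorem 3

**Lemma 1.** *If $q$ is supported on a box $B$ and $q\ge\eta$ on $B$, every minimizer $\pi$ of $\ell_L(\cdot\,;q)$ has $p_\pi$ supported on $B$ and satisfies $d_{\rm TV}(p_\pi,q)\le C(\eta,D)/L$.*

*Proof.* A component with $\nu(B)<1$ is strictly improved by conditioning it on $B$, or by replacing it with the uniform law on $B$ if $\nu(B)=0$. So we consider only components supported on $B$. We may assume that $L$ is large.

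For a mixing law $\pi$ with $p=p_\pi\ge\eta/2$ on $B$, set
$$V(\pi)=\sum_xq(x)\frac{\mathrm{Var}_\pi(\nu(x))}{p(x)^2},\qquad U_x=\frac{\hat p(x)}{p(x)}-1.$$
Then
$$\ell_L(\pi;q)-H(q)=D_{\rm KL}(q\|p)+\sum_xq(x)\,\mathbb E[U_x-\log(1+U_x)].$$
Each $U_x$ is an average of $L$ bounded, centered, independent variables, so $|\mathbb EU_x^3|+\mathbb EU_x^4\le C/L^2$. Since $u-\log(1+u)\ge u^2/2-u^3/3$,
$$\ell_L(\pi;q)-H(q)\ge D_{\rm KL}(q\|p)+\frac{V(\pi)}{2L}-\frac C{L^2}.\tag{11}$$

Next, let $\pi'$ be any mixing law with mixture $q$. Mix each factor of each component, with weight $1/L$, with the uniform law on the corresponding side of $B$. The new mixture is within $O(L^{-2})$ of $q$ in KL divergence, $V$ changes by $O(1/L)$, and $\hat p\ge L^{-D}/|B|$.

For $u\ge-1/2$, we have $u-\log(1+u)\le u^2/2-u^3/3+u^4/2$. By Hoeffding's inequality, the event $U_x<-1/2$ has probability at most $e^{-cL}$, and on it $U_x-\log(1+U_x)\le C\log L$. Therefore
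$$\min\ell_L(\cdot\,;q)-H(q)\le\frac{V(\pi')}{2L}+\frac C{L^2}.\tag{12}$$

Now let $\pi$ be a minimizer, $p=p_\pi$ and $e=\|p-q\|_\infty$. Apply (12) to the representation of $q$ by point masses. Jensen's inequality gives $D_{\rm KL}(q\|p)\le C/L$, so $e\le\eta/2$ for large $L$.

With $s=e/\eta$, we have $q\ge(1-s)p$, so $q=(1-s)p+sr$ for a distribution $r$ on $B$. Let $\pi'$ draw from $\pi$ with probability $1-s$, and otherwise return the point mass at $x\sim r$. Its mixture is $q$, and $|V(\pi')-V(\pi)|\le Ce$. Pinsker's inequality, (11) and (12) now give $2e^2\le Ce/L+C/L^2$. Hence $e\le C/L$, and $|B|\le1/\eta$ completes the proof. ∎

Take $\eta$ from (9), and let $C_0=C(\eta/2,D)$ and $e_n=\max_yd_{\rm TV}(p_n(\cdot|y),p_n^\psi(\cdot|y))$. Suppose first that $C_0N/L\le\eta/2$. Inductively, $\tau_n(\cdot|y)$ is supported on $B_y$ and lies within $e_{n-1}\le\eta/2$ of $p_n^\psi(\cdot|y)$. Lemma 1 then gives $e_n\le e_{n-1}+C_0/L$, so $e_N\le C_0N/L$. Otherwise, $e_N\le1\le2C_0N/(\eta L)$.

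Finally, replacing the $N$ kernels one at a time in (8) gives $d_{\rm TV}(p_N^\psi,p_\infty)=O(N\Delta^2)=O(1/N)$. ∎

### A.5 Proof of the lower bound in Theorem 3

**Lemma 2.** *For the target $q_c$ with $0\le c<1$, the optimal mixture is $q_{c'}$ with*
$$0\le c'\le\Big(c-\frac{(1-c)^2}{8L}\Big)_+.$$

*Proof.* Write components as $(1+ax^1)(1+bx^2)/4$. The optimal mixture is unique by Theorem 1. By convexity, we may choose a minimizer invariant under $(a,b)\mapsto(-a,-b)$ and $(a,b)\mapsto(b,a)$. Its mixture is $q_{c'}$ with $c'=\mathbb E[ab]$.

Let $Z,U,U'$ be the averages of $a_ib_i$, $a_i+b_i$ and $a_i-b_i$ over the $L$ draws. The loss is finite, so almost surely $\hat p>0$ and $|Z|<1$. Set
$$Y=\frac{\hat p(-1,1)}{\hat p(1,1)}=\frac{1-Z-U'}{1+Z+U}.$$
Replacing every $a$ by $(1-2s)a$ turns $\hat p(x)$ into $(1-s)\hat p(x)+s\hat p(-x^1,x^2)$. This cannot reduce the loss. Dividing the change by $s$ and letting $s\downarrow0$, monotone convergence and symmetry give
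$$\tfrac{1+c}2\,\mathbb EY+\tfrac{1-c}2\,\mathbb EY^{-1}\le1.$$

The symmetries change the signs of $U$ and $U'$ separately while fixing $Z$. Averaging over these signs gives
$$\mathbb EY^{-1}\ge\mathbb E\frac{1+Z}{1-Z}\ge\frac{1+c'}{1-c'},$$
$$\mathbb EY=\mathbb E\frac{1-Z^2}{(1+Z)^2-U^2}\ge\mathbb E\Big[\frac{1-Z}{1+Z}+\frac{(1-Z)U^2}8\Big].$$
Dropping the $U^2$ term and applying Jensen's inequality yields $2c'(c'-c)/(1-c'^2)\le0$. Hence $0\le c'\le c$.

Each $(a_i,b_i)$ can be negated separately without changing $Z$, so
$$\mathbb E[(1-Z)U^2]=\frac1{L^2}\,\mathbb E\Big[(1-Z)\sum_i(a_i+b_i)^2\Big]\ge\frac4L\,\mathbb E[Z(1-Z)].$$
The function $\frac{1-z}{1+z}+\frac{z(1-z)}{2L}$ is convex on $(-1,1)$, since its second derivative is at least $1/2-1/L$. Jensen's inequality therefore yields
$$\frac{2c'(c'-c)}{1-c'^2}+\frac{(1+c)c'(1-c')}{4L}\le0.$$
If $c'>0$, this gives $c-c'\ge(1-c')^2/(8L)\ge(1-c)^2/(8L)$. ∎

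At a state with a revealed coordinate, the target is a product and is learned exactly. At the fully masked state, condition on the number of coordinates revealed in the step. The target is then a pair with correlation
$$\frac{t_{n-1}^2c_{n-1}+2\Delta\rho\,t_{n-1}}{t_n^2}\le\rho,\qquad c_0=0.$$
The teacher composition follows this recursion without shrinkage, so
$$c_N^\psi=2\Delta\rho\sum_{k=1}^Nt_{k-1}=\rho\Big(1-\delta^2-\frac{(1-\delta)^2}N\Big).\tag{13}$$

Let $\gamma=(1-\rho)^2/(8L)$, and let $m$ be the last index with $c_m=0$. If $m=N$, then (6) holds. Otherwise, Lemma 2 gives
$$c_N\le\sum_{k>m}(2\Delta\rho\,t_{k-1}-\gamma t_k^2).$$
The mean of $t_{m+1},\dots,t_N$ is at least $1/2$, so the Cauchy–Schwarz inequality gives $\sum_{k>m}t_k^2\ge\frac12\sum_{k>m}t_{k-1}$. Hence $c_N\le c_N^\psi(1-\gamma/(4\Delta\rho))_+$, and $\Delta\rho\le1/N$ yields (6).

Finally, $p_\infty$ has correlation $\rho(1-\delta^2)$, so
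$$2\,d_{\rm TV}(p_N,p_\infty)=\frac{\rho(1-\delta)^2}N+(c_N^\psi-c_N).$$
Since $c_N^\psi\ge2\rho\delta(1-\delta)$, the lower bound follows from (6). ∎

### A.6 Proof of Theorem 4

Write $\mu_y=\mu_t(\cdot|y)$, which does not depend on $t$. Suppose inductively that $p_{n-1}(\cdot|z)=\mu_z$ for all $z$. The target $\tau$ at $y$ is the average of $\mu_z$, where $z$ reveals each masked coordinate of $x\sim q_0(\cdot|y)$ with probability $\epsilon=\Delta/t_n\le\Delta/\delta$.

The marginals of $\tau$ are those of $\mu=\mu_y$. The marginal terms in (4) are thus nonpositive by Jensen's inequality, and for (a) and (c) it suffices to verify (3).

**Part (a).** Write $\tau=(1-\alpha)\mu+\alpha r$, where $\alpha\le D\epsilon\le1/(2DL^2)$ is the probability that something is revealed. The distribution $r$ has the same marginals as $\mu$. For $f\in\mathcal F(\mu)$, let
$$h=\sum_d\big(1-\mathbb E\sqrt{f_d}\big)=\tfrac12\sum_d\mathbb E\big(\sqrt{f_d}-1\big)^2.$$
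From $u-\log(1+u)\ge u^2/(2\max\{1,1+u\})$, we get $\varphi(z)\ge(\sqrt z-1)^2/(2L^2)$. Thus
$$\mathbb E_\mu g(f)=-\mathbb E_\mu\varphi(f)\le-\frac{1-\prod_d\mathbb E\sqrt{f_d}}{L^2}\le-\frac{1-e^{-h}}{L^2}.$$

Let $Z=2\sum_d(\sqrt{f_d}-1)$. Then $f\le e^Z$, $\mathbb E_rZ\le0$ and $\mathbb E_rZ^2\le8Dh$. Hoeffding's lemma for a Bernoulli$(1/L)$ variable gives $g(e^z)\le z/L+z^2/8$, so $\mathbb E_rg(f)\le Dh$. We also have $g(f)\le Z_+\le\sum_df_d/2$. Therefore
$$\mathbb E_rg(f)\le D\min\{h,\tfrac12\}\le\tfrac43D(1-e^{-h}).$$
Since $\frac43\alpha D\le\frac2{3L^2}\le\frac{1-\alpha}{L^2}$, condition (3) holds.

**Part (b).** Let $q_0$ be uniform on the two constant strings in $\{\pm1\}^D$. At $n=1$ and the fully masked state, $\mu$ is uniform, $r=q_0$, and
$$\alpha=1-(1+\Delta/\delta)^{-D}\ge\tfrac12\min\{1,D\Delta/\delta\}>\frac{128\log L}{DL^2}.$$
Take $f=\prod_d(1+ax^d)$ with $a=4\log L/D$. Then $Da^2\le1$ and $(1+a)^D\ge L^2$, so
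$$\mathbb E_rg(f)\ge\tfrac12\big(g(L^2)+g(0)\big)\ge\tfrac12\log(L-1)\ge\tfrac14\log L.$$
Since $\varphi(z)\le(z-1)^2/L^2$, we also have
$$\mathbb E_\mu\varphi(f)\le\frac{e^{Da^2}-1}{L^2}\le\frac{32\log^2L}{DL^2}.$$
Hence $\mathbb E_\tau g(f)>0$.

**Part (c).** Set $I_{dd}=1$, so that the row sums and the operator norm of $I$ are at most $\Gamma+1$. Constants below depend only on $b$ and $\Gamma$. For each coordinate $e$ masked in $y$, let $u_e=f_e^\theta$ with $\theta=1-1/(2L)$, and let $o_e=\max u_e-\min u_e\le1/b$. For states $z$ extending $y$, put
$$\Phi(z)=\prod_e\mathbb E_{q_0}[u_e\mid z]=\mathbb E_{\mu_z}f^\theta.$$
Since $\max u_e\ge1$, the factor of each coordinate still masked in $z$ is at least $b$.

Revealing one more coordinate $d$ multiplies $\Phi$ by $\prod_e(1+\xi_e)$, where $e$ ranges over the masked coordinates, $\mathbb E\xi_e=0$, and $|\xi_e|\le I_{de}o_e/b$. Let $\sigma_d=\sum_eI_{de}o_e/b\le C$. By Hoeffding's lemma, the conditional mean of this multiplier is at most $\mathbb E\exp(\sum_e\xi_e)\le e^{\sigma_d^2/2}$.

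Reveal the selected coordinates one at a time, and then average over the selection. This gives
$$\mathbb E_\tau f^\theta\le\Phi(y)\prod_d\big(1+\epsilon(e^{\sigma_d^2/2}-1)\big)\le\Phi(y)\exp\Big(C\epsilon\sum_eo_e^2\Big).$$

On $(0,1/b]$, the second derivative of $z^\theta$ is at most $-3b^2/(8L)$. Moreover, $|z^\theta-1|\le|z-1|$ implies $\mathrm{Var}f_e\ge b\,o_e^2/4$. Hence $\Phi(y)\le\exp(-c\sum_eo_e^2/L)$. If $\epsilon\le c/(CL)$, Theorem 1(a) applies. ∎

### A.7 Proof of Proposition 1

The stratified average $\hat p$ is unbiased for the mixture $p$, so the loss is at least $H(q,p)$. A minimizer exists, because we can take components that are constant on each stratum and minimize over a compact set.

**Part (a).** Choose centered functions $u(x^d)$ and $v(x^e)$, $d\ne e$, with $\mathbb E_q[uv]>0$. For small $s$, assign $\mu(1+su)(1+sv)$ and $\mu(1-su)(1-sv)$ to two strata, and assign $\mu$ to the others. Then $\hat p=\mu(1+2s^2uv/L)$, whose loss is less than $H(q,\mu)$. Every model with a product mixture has loss at least $H(q,\mu)$.

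**Part (b).** Let $q$ be supported on a box with $q\ge\eta$ there, and let $L\ge1/\eta$. List the box in Gray-code order, so that consecutive points differ in one coordinate. Partition $[0,1)$ into consecutive half-open intervals of lengths $q(x)$ in this order.

Each stratum meets at most two consecutive intervals. The conditional law that it defines on the box has at most one nonconstant coordinate, so it is a product. These $L$ products average to $q$ and attain the loss $H(q)$. Hence every minimizer has mixture $q$. By (9) and induction on $n$, the claim holds with $L_0=\lceil1/\eta\rceil$. ∎

### A.8 Proof of Proposition 2

Suppose $p_{n-1}=\mu_{t_{n-1}}$. The target $\tau$ at $y$ is independent across pairs and has the marginals of $\mu_{t_n}(\cdot|y)$. A pair with a revealed coordinate has a product law. A fully masked pair has law $q_c$, where $\epsilon=\Delta/t_n\le1/21$ and
$$c=2\epsilon(1-\epsilon)\rho\le\frac{40}{441}<\frac1{11}.$$

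On the fully masked pairs, write $f_d=1+a_dx^d$, and let $v=\sum_da_d^2$. Each of these coordinates contributes $\frac12\log(1-a_d^2/256)\le-a_d^2/512$ to the marginal part of (4). The other coordinates contribute at most zero. It thus suffices to show that $\mathbb E_\tau g(f)\le v/512$.

By (5) with $r=1/11$, we have $\mathbb E_\tau f^{11/12}\le1$. Each fully masked pair $\{d,e\}$ contributes a factor $1+ca_da_e$ to $\mathbb E_\tau f$, so $\mathbb E_\tau f\le e^{v/22}$. Since $\frac{31}{32}=\frac38\cdot\frac{11}{12}+\frac58$, Hölder's inequality gives $\mathbb E_\tau f^{31/32}\le e^{5v/176}$.

If $v\le4$, we use (7) and the bound $e^u-1\le1.06\,u$ on $[0,5/44]$:
$$\mathbb E_\tau g(f)\le\frac{1.06}{15.5}\cdot\frac{5v}{176}\le\frac v{512}.$$

If $v>4$, we use $\log(1+u)\le u/\sqrt{1+u}\le0.8\,u^{11/12}$. The second inequality holds because $u^{1/12}(1+u)^{-1/2}$ is maximal at $u=1/5$, where it is below $0.8$. Then
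$$\mathbb E_\tau g(f)=\log\tfrac{15}{16}+\mathbb E_\tau\log\big(1+\tfrac f{15}\big)\le-\tfrac1{16}+0.8\cdot15^{-11/12}<0.005<\frac v{512}.$$
Thus (4) holds, and $p_n=\mu_{t_n}$. ∎
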